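\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{The price of heavy tails for bounded subsets of $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether gaussian averages control the sample complexity of a convex class that is bounded in $L_p$, as they do when $p=\infty$. For every finite $p>2$ they do not: there is a convex body in $\R^d$ whose squared gaussian width is $O(\log d)$ for every admissible covariance, yet any procedure needs at least about $d^{1/(p+1)}$ observations to learn it, even without noise. For convex bodies an exponential loss is the worst possible, and for general convex classes the loss can be infinite. We also determine, up to a logarithm, the loss when the design is known, and find the sample complexity of the $\ell_r$ and Schatten balls for $2<p\leq 4$, up to constants that depend only on $p$.
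\end{abstract}

\section{Introduction}
A learning problem consists of a class $F$ of functions on a space $\Omega$, a random point $X\in\Omega$, whose law $\mu$ is called the \emph{design}, and a real-valued target $Y$. The learner knows $F$, observes independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, and returns a function $\hat f$. The aim is to have a small excess risk,
$$
\E{\cal L}_{\hat f}=\E\left((\hat f(X)-Y)^2 \,|\, (X_i,Y_i)_{i=1}^N\right)-\inf_{f\in F}\E(f(X)-Y)^2 .
$$
We work in the framework of Mendelson \cite{Men}, where the only assumption is that $F$ and $Y$ are bounded in $L_p$. By scaling, the bound may be taken to be $1$.

\begin{Definition}
Let $2<p\leq\infty$. A design $\mu$ is \emph{admissible} if $\|f\|_{L_p(\mu)}\leq 1$ for every $f\in F$. Denote by $N_p(F,\eps,\delta)$ the least $N$ for which some procedure satisfies $\E{\cal L}_{\hat f}\leq\eps$ with probability at least $1-\delta$, for every admissible design and every target with $\|Y\|_{L_p}\leq 1$. Define $N_p^\circ(F,\eps,\delta)$ in the same way, but allow the procedure to depend on the design. When $\delta=1/4$ we omit it.
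\end{Definition}

Procedures may be randomized and may return functions outside $F$. All the lower bounds below hold in that generality, while all the upper bounds are attained by procedures that take values in $F$.

Let $(G_f)$ be the isonormal gaussian process on $L_2(\mu)$, and let $w_\mu(F)=\E\sup_{f\in F}G_f$ be the gaussian width of $F$. The letters $c,c_0,c_1,\dots$ stand for positive constants whose values may change. They are absolute unless a dependence on $p$ is indicated, and $\lesssim$ hides an absolute constant. The $\eps_i$ are independent random signs. Suprema are understood to be taken over countable dense subsets.

\vskip0.3cm
Our point of departure is the following classical fact.

\begin{framed}
\begin{Theorem}\label{thm:bounded}
For every class $F$ and $0<\eps<1$,
$$
N_\infty(F,\eps)\leq \frac{c}{\eps^2}\left(1+\sup_\mu w_\mu^2(F)\right),
$$
where the supremum is over the admissible designs.
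\end{Theorem}
\end{framed}

Indeed, when $p=\infty$ the empirical measure of the sample is itself admissible. The Rademacher averages of $F$ are therefore at most $c\sup_\mu w_\mu(F)/\sqrt N$, and symmetrization and contraction show that least squares succeeds. The same passage to empirical measures underlies the gaussian characterization of uniform Donsker classes \cite{GZ} and the characterization of learnability by uniform entropy \cite{ABCH}.

For linear regression the parameter in Theorem \ref{thm:bounded} has a geometric meaning. By a \emph{body} we mean a compact, convex, centrally symmetric set $T\subset\R^d$ with nonempty interior. We identify $T$ with the class $\{\inr{\cdot,t}:t\in T\}$ on $\Omega=\R^d$, put $\|x\|_{T^\circ}=\sup_{t\in T}\inr{x,t}$, and set
$$
k(T)=\sup\left\{(\E\|G\|_{T^\circ})^2 : G \text{ is a centred gaussian vector and } \sup_{t\in T}\E\inr{G,t}^2\leq 1\right\}.
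$$
Thus $w_\mu^2(T)\leq k(T)$ for every $p$ and every admissible design. The number $k(T)$ is the \emph{Dvoretzky dimension}. By the theorems of Dvoretzky--Rogers and Milman (see \cite{MS}), $k(T)\geq c\log d$, and there is a linear map $U:\R^d\to\R^n$ such that
\begin{equation}\label{eq:dvor}
\tfrac12 B_2^n\subset UT\subset B_2^n \quad\text{and}\quad n\geq\max\{1,ck(T)\}.
\end{equation}

The question we address is what remains of Theorem \ref{thm:bounded} when $p$ is finite.

\subsection{What changes when $p$ is finite}
For $p>4$ and convex $F$, the following was established in \cite{Men}. Let $f^*$ be the risk minimizer in $F$, let $\xi=f^*(X)-Y$, and put $H=\{h\in F-f^*:\|h\|_{L_2}\leq\sqrt\eps\}$. Let $N_{\mathbb Q}$ and $N_{\mathbb M}$ be the least sample sizes for which, respectively,
\begin{equation}\label{eq:men}
\E\sup_{h\in H}\left|\frac1N\sum_{i=1}^N\eps_ih(X_i)\right|\leq c_1\eps^{\frac{p-1}{p-2}}
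\quad\text{and}\quad
\E\sup_{h\in H}\left|\frac1N\sum_{i=1}^N\eps_i\xi_ih(X_i)\right|\leq c_2\eps .
\end{equation}
Then a procedure that does not know $\mu$ has excess risk at most $c_3\eps$ with probability $1-\delta$, once $N\geq c_0(N_{\mathbb Q}+N_{\mathbb M}+\eps^{-p/(p-2)}\log(2/\delta))$. The range $2<p\leq4$ was left open there.

When $p$ is finite, empirical measures need not be admissible, and the averages in \eqref{eq:men} can be far larger than any gaussian width.

\begin{Example}\label{ex:l1}
Let $T=B_1^d$, so that $k(T)\lesssim\log(2d)$. Let $X$ be uniform on $\{d^{1/p}e_1,\dots,d^{1/p}e_d\}$ and let $Y=0$. This design is admissible. If $d^{2/p-1}\leq\eps$ then $H=T$, and the first average in \eqref{eq:men} is at least $d^{1/p}/N$. Hence $N_{\mathbb Q}\gtrsim d^{1/p}$.
\end{Example}

One may suspect that the gap is the fault of the procedure. Much of the work on heavy tails, for example \cite{LM1,LM2}, is guided by the idea that a well-designed procedure performs as though the data were gaussian. Bartl and Mendelson \cite{BM1,BM2} showed that Rademacher averages can indeed be replaced by gaussian ones, under an $L_4$--$L_2$ norm equivalence and provided that the learner is told the $L_2$ distances up to a constant.

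Theorem \ref{thm:bounded} suggests a far more modest goal, which would seem to require no such information: to match the \emph{worst} gaussian problem that is compatible with the assumptions. We show that even this is impossible.

\subsection{The main results}

\begin{Theorem}\label{thm:main}
There are absolute constants $c_0,c_1,c_2$ with the following property. Let $p>2$, and let $d\geq2$ be a power of $2$ for which $d^{1/(p+1)}\geq c_0\log d$. There is a body $T\subset\R^d$ such that
$$
k(T)\leq c_1\log d \qquad\text{and}\qquad N_p(T,\eps)\geq c_2\,\frac{d^{1/(p+1)}}{\log d}\left(\frac1{4\eps}\right)^{\frac p{p-2}}
$$
for every $0<\eps\leq1/4$. The lower bound holds for noise-free targets, $Y=\inr{X,t}$ with $t\in T$.

Moreover, for $k\geq k_0(p)$ and $0<\eps\leq1/4$,
\begin{equation}\label{eq:exp}
e^{c_3(p)k}\,\eps^{-\frac p{p-2}}\leq\sup_{k(T)\leq k}N_p(T,\eps)\leq e^{c_4(p)k}\,\eps^{-\frac p{p-2}},
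\end{equation}
where the supremum is over bodies of any dimension.
\end{Theorem}

Thus, at a fixed accuracy, the worst sample complexity is linear in the Dvoretzky dimension when $p=\infty$ and exponential in it for every finite $p$. The body in Theorem \ref{thm:main} has, up to a constant, the smallest Dvoretzky dimension that a body in $\R^d$ can have. For classes that are not linear, the loss can be infinite.

\begin{Theorem}\label{thm:infinite}
For every $p>2$ there is a convex, centrally symmetric class $F$ on a countable set such that $w_\mu(F)\leq c(p)$ for every admissible design, while $N_p(F,1/4)=\infty$.
\end{Theorem}

The construction also shows that the Rademacher average in the Lugosi--Mendelson bound for mean estimation in a general norm \cite{LM1} cannot be replaced by its gaussian limit, even after maximizing over the covariance.

\begin{Theorem}\label{thm:mean}
If $d$ is a sufficiently large power of $2$, there is a body $T\subset\R^d$ with $k(T)\leq c_1\log d$ and the following property. Suppose that an estimator satisfies $Pr(\|\hat\theta-\E W\|_{T^\circ}\leq1/4)\geq3/4$ for every random vector $W$ with $\sup_{t\in T}\E\inr{W,t}^2\leq1$. Then it uses at least $c_2d^{1/3}/\log d$ copies of $W$.
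\end{Theorem}

For gaussian vectors of that kind, the empirical mean of $c\log d$ copies suffices.

\begin{Remark}
The closest precursor of these results is the example of Dudley, Kulkarni, Richardson and Zeitouni \cite{DKRZ}, in which an entropy bound over a specially chosen family of designs does not imply learnability. Here the family cannot be chosen. It consists of all the designs for which the class is bounded in $L_p$, and in Theorem \ref{thm:main} every covariance on $\R^d$ has to be controlled. That a fixed number of moments can be too few for a particular method, basis pursuit, was shown in \cite{LeM}.
\end{Remark}

If the design is known, the dependence on $k(T)$ becomes linear again. Heavy tails then have a different cost, which appears in the exponent of $\eps$.

\begin{Theorem}\label{thm:known}
Let $p>2$, $0<\eps\leq1/16$ and $k\geq c_0(p)\log(1/\eps)$. Then
$$
\frac{c_1(p)}{\log(1/\eps)}\,k\,\eps^{-2-\frac2{p-2}}\leq\sup_{k(T)\leq k}N_p^\circ(T,\eps)\leq c_2(p)\,k\,\eps^{-2-\frac2{p-2}} .
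$$
The upper bound holds for any class $F$ that contains $0$, with $1+\sup_\mu w_\mu^2(F)$ in place of $k$.
\end{Theorem}

In particular, the class in Theorem \ref{thm:infinite} can be learnt at a polynomial rate under every admissible design that is known, and cannot be learnt when the design is unknown.

Finally, for the classical bodies the Dvoretzky dimension is the right parameter, and there is no need to know the design. Put
$$
\beta=\max\left\{2,\frac p{p-2}\right\}.
$$

\begin{Theorem}\label{thm:classical}
Let $p>2$, $0<\eps\leq\eps_0(p)$ and $0<\delta\leq1/4$.
\begin{description}
\item{$(1)$} For every body, $N_p(T,\eps,\delta)\geq N_p^\circ(T,\eps,\delta)\geq c_1(p)\,(k(T)+\log(1/\delta))\,\eps^{-p/(p-2)}$.
\item{$(2)$} If $T$ is the unit ball of $\ell_r^d$ or of the Schatten class $S_r^n$, $1\leq r\leq\infty$, then
$$
N_p(T,\eps,\delta)\leq c_2(p)\,(k(T)+\log(1/\delta))\,\eps^{-\beta}.
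$$
\item{$(3)$} If $T$ is invariant under changes of signs of the coordinates, then
$$
N_p(T,\eps)\leq c_2(p)\,k(T)\log(2d)\,\eps^{-\beta}.
$$
\end{description}
\end{Theorem}

For $2<p\leq4$ the bounds in $(1)$ and $(2)$ match in all the parameters. For every $p>2$, the term $d^{1/p}$ of Example \ref{ex:l1} is replaced by $\log d$. So for $B_1^d$ a better procedure does close the gap, whereas for the body of Theorem \ref{thm:main} no procedure does.

\section{The construction}\label{sec:construction}
The hard problems are indexed by exponentially many sparse sign vectors $t_j$. In the $j$-th problem the design is uniform on the support of $t_j$, and a small sample does not reveal that support. The convex hull of the $t_j$ has a large Dvoretzky dimension. However, $k(T)$ is not monotone, because adding vectors to $T$ removes covariances from its definition. We add $2d$ vectors that remove every harmful covariance and keep the hard designs admissible.

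\begin{Definition}
Let $D\geq1$ and $0<\rho\leq1/2$, put $J=\lfloor e^D\rfloor$, and for $z\in\R^d$ set
$$
\Phi(z)=4\left(\sqrt{\rho D}\,\|z\|_2+D\|z\|_\infty\right).
$$
Vectors $t_1,\dots,t_J\in\{-1,0,1\}^d$, with supports $A_1,\dots,A_J$, form a \emph{$(d,\rho,D)$-system} if
\begin{description}
\item{$(\clubsuit)$} $\rho d/2\leq|A_j|\leq2\rho d$ for every $j$;
\item{$(\diamondsuit)$} for every $z\in\R^d$, one has $|\inr{z,t_j}|\leq\Phi(z)$ for all but at most $d^2$ indices $j$.
\end{description}
\end{Definition}

\begin{Theorem}\label{thm:system}
If $\rho d\geq2000D$, then a $(d,\rho,D)$-system exists. If $\rho^2d\geq2000D$, one may also ensure that $|A_i\cap A_j|\leq2\rho^2d$ for all $i\neq j$.
\end{Theorem}

\begin{framed}
Let $d\geq 2$ be a power of $2$ and let $h_1,\dots,h_d\in\{-1,1\}^d$ be the rows of a Hadamard matrix. Given a $(d,\rho,D)$-system and $a>0$, set
\begin{equation}\label{eq:body}
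T={\rm conv}\left(\{\pm at_j\}_{j\leq J}\cup\{\pm h_i\}_{i\leq d}\cup\{\pm aDe_x\}_{x\leq d}\right).
\end{equation}
\begin{Theorem}\label{thm:width}
The body \eqref{eq:body} satisfies $k(T)\leq c_*(a^2\rho D+\log d)$, for an absolute constant $c_*$.
\end{Theorem}
\end{framed}

The vectors $h_i$ restrict the trace of a covariance, and the vectors $aDe_x$ restrict its diagonal. These are the two quantities that control $\Phi$.

\section{Towards Theorem \ref{thm:main}: Two estimates on order statistics}

\subsection{$(\diamondsuit)$---few large correlations}
The argument is the usual one for the list decodability of a random code (see \cite{El}).

\begin{proof}[Proof of Theorem \ref{thm:system}]
Let the entries $t_j(x)$ be independent, equal to $1$ and to $-1$ with probability $\rho/2$ each, and to $0$ otherwise. By Chernoff's bound, $(\clubsuit)$ fails with probability at most $2Je^{-\rho d/8}\leq1/4$. Under the second assumption, the bound on the intersections fails with probability at most $J^2e^{-\rho^2d/3}\leq1/4$.

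The function $\Phi$ is a norm, so its unit ball contains a $1/d$-net $V$ with $|V|\leq(3d)^d$. Fix $v\in V$. By Bernstein's inequality \cite{BLM}, with probability at least $1-2e^{-4D}$,
$$
|\inr{v,t_j}|\leq\sqrt{8\rho D}\,\|v\|_2+\tfrac83D\|v\|_\infty\leq\tfrac34 .
$$
The $t_j$ are independent. Hence the probability that, for some $v\in V$, this inequality fails for at least $d^2$ indices is at most
$$
(3d)^d\left(2Je^{-4D}\right)^{d^2}\leq(3d)^de^{-2d^2}\leq\tfrac14 .
$$
Fix an outcome outside the exceptional events. Given $z$ with $\Phi(z)=1$, choose $v\in V$ with $\Phi(z-v)\leq1/d$. For every $j$ we have $|\inr{z-v,t_j}|\leq d\|z-v\|_\infty\leq1/4$, and $(\diamondsuit)$ follows by homogeneity.
\end{proof}

\subsection{The maximum of a gaussian vector}
The exceptional indices in $(\diamondsuit)$ depend on $z$, so a union bound over them is not available when $z$ is random. The next lemma deals with this. It uses the rotation invariance of a pair of independent gaussian vectors, as in the proof of Fernique's theorem.

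Write $Z_1^*\geq Z_2^*\geq\cdots$ for the rearrangement of $(|Z_j|)_{j\leq J}$, with $Z_i^*=0$ for $i>J$.

\begin{Lemma}\label{lemma:order}
Let $(Z_j)_{j\leq J}$ be a centred gaussian vector with $\E Z_j^2\leq1$ for all $j$. Then for every $\ell\geq1$,
$$
(\sqrt2-1)\,\E Z_1^*\leq\E Z_{\ell+1}^*+\sqrt{2\log(2\ell)}+1 .
$$
\end{Lemma}

\begin{proof}
Let $\tilde Z$ be an independent copy of $Z$, and let $I$ be the set of indices of the $\ell$ largest values $|Z_j|$. For every $j$ we have $\min\{|Z_j|,|\tilde Z_j|\}\leq Z_{\ell+1}^*+\max_{i\in I}|\tilde Z_i|$. Therefore,
$$
\max_j|Z_j+\tilde Z_j|\leq\max\{Z_1^*,\tilde Z_1^*\}+Z_{\ell+1}^*+\max_{i\in I}|\tilde Z_i| .
$$
The left-hand side has expectation $\sqrt2\,\E Z_1^*$. Since $I$ is independent of $\tilde Z$, the last term has expectation at most $\sqrt{2\log(2\ell)}$. Finally, ${\rm Var}(Z_1^*)\leq1$ by the gaussian Poincar\'e inequality, and so
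$$
\E\max\{Z_1^*,\tilde Z_1^*\}=\E Z_1^*+\tfrac12\E|Z_1^*-\tilde Z_1^*|\leq\E Z_1^*+1 .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Let $G$ be a centred gaussian vector with $\E\inr{G,t}^2\leq1$ for every $t\in T$. Then
$$
\E\|G\|_2^2=\frac1d\sum_{i=1}^d\E\inr{G,h_i}^2\leq1\quad\text{and}\quad aD\,\E\|G\|_\infty\leq\sqrt{2\log(2d)} .
$$
The variables $Z_j=\inr{G,at_j}$ have variance at most $1$, and by $(\diamondsuit)$,
$$
\E Z_{d^2+1}^*\leq a\,\E\Phi(G)\leq4a\sqrt{\rho D}+4\sqrt{2\log(2d)} .
$$
Lemma \ref{lemma:order} gives $\E\max_j|Z_j|\lesssim a\sqrt{\rho D}+\sqrt{\log d}$. The remaining $4d$ points in \eqref{eq:body} add at most $\sqrt{2\log(4d)}$ to $\E\|G\|_{T^\circ}$.
\end{proof}

\section{The lower bounds}\label{sec:lower}
All the systems used in this section satisfy
\begin{equation}\label{eq:param}
\rho d\geq2000D\quad\text{and}\quad D\geq6\log d .
\end{equation}
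A successful learner produces a short list that contains the index $j$, and we show that this requires many observations.

\begin{Lemma}\label{lemma:list}
If $\|z\|_\infty\leq1$, then $\inr{z,t_j}\geq\rho d/4$ for at most $d^2$ indices $j$. For any $z\in\R^d$, at most $d^2$ indices satisfy
\begin{equation}\label{eq:close}
\sum_{x\in A_j}(z(x)-t_j(x))^2\leq|A_j|/4 .
\end{equation}
\end{Lemma}

\begin{proof}
If $\|z\|_\infty\leq1$ then $\Phi(z)\leq4(\sqrt{\rho dD}+D)<\rho d/4$, and $(\diamondsuit)$ gives the first claim. For the second, truncating $z$ to $[-1,1]$ preserves \eqref{eq:close}. By the Cauchy--Schwarz inequality and $(\clubsuit)$, \eqref{eq:close} implies that $\inr{z,t_j}\geq|A_j|/2\geq\rho d/4$.
\end{proof}

Let $P_j$ be the law of the whole sample in the $j$-th problem. A \emph{decoder} is a possibly randomized rule that maps the sample to a list $L$ of at most $d^2$ indices, with $P_j(j\in L)\geq3/4$ for every $j$.

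\begin{Lemma}\label{lemma:change}
Assume that a decoder exists. If $Q$ is a probability measure such that $P_j\ll Q$ and $P_j(dP_j/dQ\leq e^\Lambda)\geq1/2$ for every $j$, then $\Lambda\geq D/2$.
\end{Lemma}

\begin{proof}
We have $1/4\leq P_j(j\in L,\ dP_j/dQ\leq e^\Lambda)\leq e^\Lambda Q(j\in L)$. Summing over $j$ gives $J/4\leq e^\Lambda d^2$. Since $J\geq e^D/2$ and $d\geq8$, it follows that $\Lambda\geq D-3\log d\geq D/2$.
\end{proof}

\subsection{An unknown design}

\begin{Lemma}\label{lemma:hidden}
Let $0<\tau\leq1$. Suppose that in the $j$-th problem an observation is blank with probability $1-\tau$, and otherwise equals $(x,t_j(x))$, where $x$ is uniform in $A_j$. If there is a decoder that uses $N$ observations, then
$$
N\geq\frac D{4\tau\log(4/\rho)} .
$$
\end{Lemma}

\begin{proof}
Under $Q$, let the observations be independent, blank with probability $1-\tau$, and otherwise uniform in $\{1,\dots,d\}\times\{-1,1\}$. A blank observation contributes a factor $1$ to $dP_j/dQ$, and any other one contributes at most $2d/|A_j|\leq4/\rho$. By Markov's inequality, with probability at least $1/2$ at most $2\tau N$ observations are not blank. Apply Lemma \ref{lemma:change} with $\Lambda=2\tau N\log(4/\rho)$.
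\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, first part]
Set
$$
D=(d/2)^{1/(p+1)},\qquad\rho=1/D,\qquad a=1 .
$$
Then $\rho d=2D^p$, and \eqref{eq:param} holds if $c_0$ is large enough. Let $T$ be the body \eqref{eq:body}. By Theorem \ref{thm:width}, $k(T)\lesssim\log d$.

Let $\tau=(4\eps)^{p/(p-2)}$. In the $j$-th problem, $X=0$ with probability $1-\tau$, and otherwise $X=\tau^{-1/p}e_x$ for $x$ uniform in $A_j$. The target is $Y=\inr{X,t_j}$. For every $t\in\R^d$,
$$
\E|\inr{X,t}|^p=\frac1{|A_j|}\sum_{x\in A_j}|t(x)|^p .
$$
This is at most $1$ for the vectors $t_i$ and $h_i$. It is also at most $1$ for $De_x$, because $|A_j|\geq D^p$. By convexity the design is admissible, and $\|Y\|_{L_p}=1$.

Given $\hat f$, set $z(x)=\tau^{1/p}\hat f(\tau^{-1/p}e_x)$. In the $j$-th problem,
$$
\E{\cal L}_{\hat f}\geq\frac{\tau^{1-2/p}}{|A_j|}\sum_{x\in A_j}(z(x)-t_j(x))^2 .
$$
Since $\tau^{1-2/p}=4\eps$, the inequality $\E{\cal L}_{\hat f}\leq\eps$ implies \eqref{eq:close}. By Lemma \ref{lemma:list}, a successful procedure yields a decoder, and the claim follows from Lemma \ref{lemma:hidden}.
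\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Use the same body with $p=2$. In the $j$-th problem let $W=t_j(x)e_x$, for $x$ uniform in $A_j$. As above, $\sup_{t\in T}\E\inr{W,t}^2\leq1$. The mean is $\theta_j=t_j/|A_j|$, and $\inr{\theta_j,t_j}=1$.

Let $L=\{j:\|\hat\theta-\theta_j\|_{T^\circ}\leq1/4\}$ and, if $L$ is not empty, fix $i\in L$. Every $j\in L$ satisfies $\inr{\theta_i,t_j}\geq1/2$, and hence $\inr{t_i,t_j}\geq\rho d/4$. By Lemma \ref{lemma:list}, $|L|\leq d^2$. Now apply Lemma \ref{lemma:hidden} with $\tau=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
For every sufficiently large integer $D$, set $\rho=D^{-2}$, $d=2000D^5$ and $q=\rho d/2$. Then \eqref{eq:param} holds, and there is a $(d,\rho,D)$-system with $|A_i\cap A_j|\leq2\rho^2d$. View it as a set of functions on a set $\Omega_D$ of $d$ points. Let $\Omega$ be the disjoint union of the $\Omega_D$, and extend all functions by $0$. Define $F$ to be the symmetric convex hull, over all $D$, of the functions $t_j$ and $q^{1/p}{\bf 1}_{\{x\}}$, $x\in\Omega_D$.

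The uniform measure on any $A_j$ is admissible, since $|A_j|\geq q$. Taking $Y=t_j(X)$, Lemmas \ref{lemma:list} and \ref{lemma:hidden} show that $N_p(F,1/4)\geq D/(4\log(4D^2))$ for every $D$. Thus $N_p(F,1/4)=\infty$.

Now let $\mu$ be any admissible design, so that $\mu(\{x\})\leq1/q$ on $\Omega_D$. It suffices to bound $\E\sup|G_f|$ over the generators of $F$, which we divide into three groups.

First, $f=q^{1/p}{\bf 1}_{\{x\}}$ satisfies $\E G_f^2\leq\mu(\{x\})^{1-2/p}$. With $s=2p/(p-2)$, these functions contribute at most $(\sum_f\E|G_f|^s)^{1/s}\leq\sqrt s$.

Second, call $t_j$ \emph{heavy} if $\E G_{t_j}^2=\mu(A_j)>4/D$. Suppose that there are $m$ heavy functions on $\Omega_D$, and let $S$ be the sum of the measures of their supports. Then $m\leq DS/4$. Also, $\mu(A_i\cap A_j)\leq4/D^2$ for $i\neq j$. Applying the Cauchy--Schwarz inequality to the sum of the indicators of those supports,
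$$
S^2\leq\mu(\Omega_D)\left(S+4m^2/D^2\right)\leq\mu(\Omega_D)S+S^2/4 .
$$
Hence $S\leq\frac43\mu(\Omega_D)$. The variances of all the heavy functions therefore sum to at most $4/3$, and they contribute at most $\sqrt{4/3}$.

Third, the probability that one of the remaining functions has $|G_f|>u$ is at most $\sum_D2e^{D-u^2D/8}$, which is integrable over $u\geq4$.
\end{proof}

\subsection{A known design}
When the design is known, the unknown support can be placed in the target.

\begin{proof}[Proof of Theorem \ref{thm:known}, lower bound]
Set
$$
\rho=\tfrac12(16\eps)^{\frac p{p-2}},\qquad a=(2\rho)^{-1/p},\qquad D=\frac k{16c_*\eps},
$$
and let $d$ be the least power of $2$ with $d\geq(aD)^p$. Then $a^2\rho=8\eps$, $\rho d\geq D^p/2$ and $\log d\leq c(p)\log(k/\eps)$. If $c_0(p)$ is large enough, then $\log d\leq k/(6c_*)$ and \eqref{eq:param} holds. By Theorem \ref{thm:width}, the body \eqref{eq:body} satisfies $k(T)\leq k$.

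Let $X$ be uniform on $\{e_1,\dots,e_d\}$. This design is admissible, because $a^p|A_j|/d\leq1$ and $(aD)^p/d\leq1$. In the $j$-th problem let $Y=\inr{X,at_j}$, and put $z(x)=\hat f(e_x)/a$. If $\E{\cal L}_{\hat f}\leq\eps$, then $\|z-t_j\|_2^2\leq\rho d/8$, and \eqref{eq:close} holds. So a successful procedure yields a decoder.

Under $Q$, keep the same design and let $Y$ be independent of $X$, equal to $a$ and to $-a$ with probability $\rho/2$ each, and to $0$ otherwise. An observation contributes a factor of at most $2/\rho$ to $dP_j/dQ$ if $Y\neq0$, and of at most $(1-\rho)^{-1}\leq e^{2\rho}$ if $Y=0$. With $P_j$-probability at least $1/2$, at most $4\rho N$ observations have $Y\neq0$. Lemma \ref{lemma:change} applies with $\Lambda=6\rho N\log(2/\rho)$, and
$$
N\geq\frac D{12\rho\log(2/\rho)}\geq\frac{c(p)\,k}{\log(1/\eps)}\,\eps^{-1-\frac p{p-2}} .
$$
It remains to note that $1+p/(p-2)=2+2/(p-2)$.
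\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}, part $(1)$]
Let $U$ and $n$ be as in \eqref{eq:dvor}, and let $g\in\R^n$ and $g_0\in\R$ be independent standard gaussians. Put $b=\tau^{-1/p}/(2\|g_0\|_{L_p})$, where $\tau$ is determined by $\tau b^2=100\eps$. Thus $\tau=c(p)\eps^{p/(p-2)}$, and $\tau\leq1/2$ if $\eps\leq\eps_0(p)$. For $t\in T$, let $(X,Y)=(0,0)$ with probability $1-\tau$, and otherwise let
$$
X=bU^*g,\qquad Y=\inr{X,t}+bg_0 .
$$
The design is admissible and does not depend on $t$, and $\|Y\|_{L_p}\leq1$. The excess risk of $f$ is $\|f-\inr{\cdot,t}\|_{L_2}^2$, and $\E\inr{X,t-t'}^2=100\eps\|Ut-Ut'\|_2^2$. Hence, if $\|Ut-Ut'\|_2\geq1/4$, no function has excess risk at most $\eps$ for both $t$ and $t'$.

There are $2^n$ points of $T$ whose images are $1/4$-separated and lie in $\frac12B_2^n$. For each of them, the Kullback--Leibler divergence of one observation from the law corresponding to $t=0$ is at most $\tau/8$. Fano's inequality gives $\frac34n\log2\leq N\tau/8+\log2$, so $N\gtrsim n/\tau$ if $n\geq2$.

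Moreover, with probability $(1-\tau)^N$ all the observations vanish. Comparing two of the points shows that $(1-\tau)^N\leq2\delta$. Therefore $N\gtrsim\log(1/\delta)/\tau$, which also covers the case $n=1$.
\end{proof}

\section{The procedure}\label{sec:procedure}
In this section we reduce learning $T$ to mean estimation in the norm $\|\cdot\|_{T^\circ}$, losing only a constant factor.

\begin{Definition}
Let $\kappa_1\geq0$ and $\kappa_2\geq1$. A body $T$ \emph{has $(\kappa_1,\kappa_2)$-estimators} if, for every $n\geq1$, $u\geq1$ and $\sigma>0$, there is an estimator $\hat\theta$ with the following property. Whenever $\sup_{t\in T}\E\inr{W,t}^2\leq\sigma^2$ and $W_1,\dots,W_n$ are independent copies of $W$,
$$
\|\hat\theta(W_1,\dots,W_n)-\E W\|_{T^\circ}\leq\sigma\sqrt{(\kappa_1+\kappa_2u)/n}
$$
with probability at least $1-e^{-u}$.
\end{Definition}

Note that if $n\leq\kappa_1+\kappa_2u$ one may take $\hat\theta=0$.

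\begin{Theorem}\label{thm:reduction}
If $T$ has $(\kappa_1,\kappa_2)$-estimators, then for $p>2$ and $\eps,\delta\in(0,1)$,
$$
N_p(T,\eps,\delta)\leq c(p)\left(\kappa_1+\kappa_2\log(4/\delta)\right)\eps^{-\beta}.
$$
\end{Theorem}

Let $\psi_K(y)=\max\{-K,\min\{K,y\}\}$. Since $|y-\psi_K(y)|\leq K^{2-p}|y|^{p-1}$, H\"older's inequality shows that
\begin{equation}\label{eq:trunc}
\E|(\xi-\psi_K(\xi))\zeta|\leq K^{2-p}\quad\text{whenever}\quad\|\xi\|_{L_p},\|\zeta\|_{L_p}\leq1 .
\end{equation}

\begin{Lemma}\label{lemma:gradient}
Assume that $T$ has $(\kappa_1,\kappa_2)$-estimators and that the design is admissible. Let $\xi$ be a known function of $(X,Y)$ with $\|\xi\|_{L_p}\leq a$. For $\eta>0$ and $u\geq1$, one can estimate $\E\xi X$ to within $\eta$ in $\|\cdot\|_{T^\circ}$, with probability at least $1-e^{-u}$, using at most $2(\kappa_1+\kappa_2u)(2a/\eta)^\beta$ observations.
\end{Lemma}

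\begin{proof}
We may assume that $a=1$ and, replacing $p$ by $4$ if necessary, that $p\leq4$. If $\eta\geq1$, return $0$ and use no observations. Otherwise, set $K=(2/\eta)^{1/(p-2)}$ and $W=\psi_K(\xi)X$. By \eqref{eq:trunc}, $\|\E W-\E\xi X\|_{T^\circ}\leq\eta/2$. For $t\in T$,
$$
\E\inr{W,t}^2\leq K^{4-p}\,\E|\xi|^{p-2}\inr{X,t}^2\leq K^{4-p}.
$$
Hence $\E W$ can be estimated to within $\eta/2$ once
$$
n\geq(\kappa_1+\kappa_2u)K^{4-p}(2/\eta)^2=(\kappa_1+\kappa_2u)(2/\eta)^{\frac p{p-2}} .
$$
\end{proof}

The procedure is the Frank--Wolfe method \cite{FW} with robustly estimated gradients, a combination that appears in \cite{ZLC}. Estimating each gradient afresh would cost an extra factor of $1/\eps$. We avoid it by estimating increments of the gradient along a dyadic tree, a device used by Asi, Feldman, Koren and Talwar \cite{AFKT} in private optimization.

\begin{framed}
Let $I$ be the least integer with $128\cdot2^{-I}\leq\eps$. Start at $0$ and perform rounds $i=1,\dots,I$.

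In round $i$, let $\gamma=2^{-i}$ and let $z_0$ be the current point. The \emph{level} of $s\in\{1,\dots,2^i-1\}$ is the integer $l$ for which $s$ is an odd multiple of $2^{i-l}$, and its \emph{parent} is $s^-=s-2^{i-l}$. The level of $s=0$ is $0$. For $s=0,\dots,2^i-1$:
\begin{description}
\item{$(1)$} Set $\xi=\inr{X,z_0}-Y$ if $s=0$, and $\xi=\inr{X,z_s-z_{s^-}}$ otherwise. Using fresh observations, obtain an estimate $\Delta_s$ of $\E\xi X$ from Lemma \ref{lemma:gradient}, with
$$
a=2^{1-l},\qquad\eta=2^{-i-l/4},\qquad u=u_{i,l}=\log(4/\delta)+2(l+I-i).
$$
\item{$(2)$} Set $\hat v_0=\Delta_0$, and $\hat v_s=\hat v_{s^-}+\Delta_s$ if $s\geq1$.
\item{$(3)$} Let $y_s$ minimize $\inr{\hat v_s,\cdot}$ over $T$, and set $z_{s+1}=(1-\gamma)z_s+\gamma y_s$.
\end{description}
The round ends at $z_{2^i}$, and the procedure returns the end point of round $I$.
\end{framed}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
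All the iterates belong to $T$, and $z_{s+1}-z_s\in2\gamma T$. Therefore $z_s-z_{s^-}\in2^{1-l}T$, and conditionally on the earlier observations $\|\xi\|_{L_p}\leq a$ in every step. A round has at most $2^l$ steps of level $l$. Hence the probability that some estimate fails is at most $\sum_{i,l}2^le^{-u_{i,l}}\leq\delta$. The number of observations is at most
$$
2\sum_{i=1}^I\sum_{l=0}^i2^l(\kappa_1+\kappa_2u_{i,l})\,2^{\beta(2+i-3l/4)}\leq c(p)\left(\kappa_1+\kappa_2\log(4/\delta)\right)2^{\beta I},
$$
because $1-3\beta/4\leq-1/2$. Since $2^I\leq256/\eps$, this is the claimed bound.

Suppose that no estimate fails. Let ${\cal E}(z)$ be the excess risk of $z\in T$, let $t^*$ be a risk minimizer, and put $v(z)=\E(\inr{X,z}-Y)X=\frac12\nabla{\cal E}(z)$. The vector estimated by $\Delta_s$ is $v(z_0)$ for $s=0$ and $v(z_s)-v(z_{s^-})$ otherwise. Passing to the parent strictly decreases the level, so
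$$
\|\hat v_s-v(z_s)\|_{T^\circ}\leq\gamma\sum_{l\geq0}2^{-l/4}\leq7\gamma .
$$
By the choice of $y_s$ and the convexity of ${\cal E}$,
$$
2\inr{v(z_s),y_s-z_s}\leq2\inr{v(z_s),t^*-z_s}+28\gamma\leq-{\cal E}(z_s)+28\gamma .
$$
Also, $\E\inr{X,y_s-z_s}^2\leq4$. It follows that ${\cal E}(z_{s+1})\leq(1-\gamma){\cal E}(z_s)+32\gamma^2$. If ${\cal E}_i$ is the excess risk at the end of round $i$, then ${\cal E}_i\leq e^{-1}{\cal E}_{i-1}+32\cdot2^{-i}$ and ${\cal E}_0\leq1$. By induction, ${\cal E}_i\leq128\cdot2^{-i}$, and ${\cal E}_I\leq\eps$.
\end{proof}

\section{Mean estimation---and the remaining proofs}
We use a standard fact about a real random variable $Z$ (see, e.g., \cite{LM1}). For $n,u\geq1$ there is an estimator based on $n$ copies of $Z$ that satisfies
\begin{equation}\label{eq:mom}
|\hat\theta-\E Z|\leq c\|Z\|_{L_2}\sqrt{u/n}\quad\text{with probability at least }1-e^{-u}.
\end{equation}
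It is the median of $\lceil8u\rceil$ block means, or $0$ if $n<\lceil8u\rceil$.

\subsection{The classical bodies}
The next lemma combines the uniform median-of-means estimator of \cite{LM1} with truncation. What is truncated is a finite set of generators of $T$, rather than the members of $T$.

\begin{Lemma}\label{lemma:atoms}
Let $s\geq2$ have conjugate exponent $s'$, and let $a_1,\dots,a_m\in T$. Assume that every $t\in T$ can be written as $\sum_j\lambda_j(t)a_j$ with $\|\lambda(t)\|_{s'}\leq\Lambda$. Then $T$ has $(c\Lambda^2sm^{2/s},c)$-estimators.
\end{Lemma}

\begin{proof}
Let $\sigma=1$ and $b=\lceil8u\rceil$. We may assume that $n\geq b$ and, after discarding at most half of the sample, that $b$ divides $n$. Set
$$
K=\sqrt{n/s},\qquad\eta=\Lambda m^{1/s}\sqrt{s/n},\qquad\phi_t(W)=\sum_{j=1}^m\lambda_j(t)\psi_K(\inr{W,a_j}).
$$
Since $|y-\psi_K(y)|\leq y^2/K$,
\begin{equation}\label{eq:L1}
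\E|\phi_t(W)-\inr{W,t}|\leq\|\lambda(t)\|_1/K\leq\eta .
\end{equation}
By H\"older's inequality and the moment form of Bernstein's inequality,
\begin{equation}\label{eq:rad}
\E\sup_{t\in T}\left|\frac1n\sum_{i=1}^n\eps_i\phi_t(W_i)\right|\leq\Lambda m^{1/s}\max_j\left\|\frac1n\sum_{i=1}^n\eps_i\psi_K(\inr{W_i,a_j})\right\|_{L_s}\lesssim\eta .
\end{equation}

Split the sample into $b$ equal blocks. Let $M_t(l)$ be the mean of $\phi_t$ on the $l$-th block, and put $R_t(l)=M_t(l)-\E\phi_t(W)$. By \eqref{eq:L1}, $\E|R_t(l)|\leq2\eta+\sqrt{b/n}$. Symmetrization over the blocks, the contraction inequality, and a second symmetrization followed by \eqref{eq:rad}, give
$$
\E\sup_t\frac1b\sum_{l=1}^b|R_t(l)|\leq2\eta+\sqrt{b/n}+4\,\E\sup_t\left|\frac1b\sum_{l=1}^b\eps_lR_t(l)\right|\leq c\left(\eta+\sqrt{u/n}\right)=:R .
$$
Thus $Z=\sup_t|\{l:|R_t(l)|>4R\}|$ satisfies $\E Z\leq b/4$. By the bounded differences inequality, $Z<b/2$ with probability at least $1-e^{-b/8}\geq1-e^{-u}$. On that event, $\theta=\E W$ satisfies
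$$
\sup_{t\in T}\left|{\rm Med}(M_t(1),\dots,M_t(b))-\inr{\theta,t}\right|\leq4R+\eta .
$$
Let $\hat\theta$ be any vector that satisfies this inequality, or $0$ if there is none. On the same event, $\|\hat\theta-\E W\|_{T^\circ}\leq8R+2\eta$.
\end{proof}

Every body in $\R^d$ contains a $1/2$-net, in its own norm, with $m\leq5^d$ points, and is contained in twice the convex hull of that net. Taking $\Lambda=2$ and $s=\max\{2,\log m\}$ shows that
\begin{equation}\label{eq:dim}
\text{every body in $\R^d$ has $(cd,c)$-estimators.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:classical}, parts $(2)$ and $(3)$]
For $(2)$, by Theorem \ref{thm:reduction} it suffices to show that $T$ has $(ck(T),c)$-estimators. The lower bounds on $k(T)$ used below follow by taking $G$ to be a multiple of the standard gaussian vector or matrix. Let $r'$ be the conjugate exponent of $r$.

If $r\geq2$, then $k(T)$ is at least a constant multiple of the dimension, and \eqref{eq:dim} applies.

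If $r\leq2$ and $T=B_r^d$, put $s=\min\{r',\max\{2,\log d\}\}$. Then $k(T)\gtrsim sd^{2/s}$. Since $s'\geq r$, Lemma \ref{lemma:atoms} applies with $a_j=e_j$ and $\Lambda=1$.

If $r\leq2$ and $T$ is the unit ball of $S_r^n$, then $k(T)\gtrsim n^{1+2/r'}$. Let the $a_j$ be the matrices $x\otimes y$, where $x$ and $y$ range over a $1/2$-net of $B_2^n$, so that $m\leq25^n$. By the singular value decomposition, $T\subset4n^{1/r'}{\rm conv}\{a_j\}$. Apply Lemma \ref{lemma:atoms} with $\Lambda=4n^{1/r'}$ and $s=\max\{2,\log m\}$.

For $(3)$, let $\sup_{t\in T}\E\inr{W,t}^2\leq1$ and set $\sigma_x^2=\E\inr{W,e_x}^2$. Averaging over changes of signs shows that $\sum_xt(x)^2\sigma_x^2\leq1$ for every $t\in T$. So if the $g_x$ are independent standard gaussians, then $(\sigma_xg_x)_x$ is one of the vectors in the definition of $k(T)$. By the invariance of the norm and Jensen's inequality,
$$
\|(\sigma_x)_x\|_{T^\circ}\leq\sqrt{\pi/2}\,\E\|(\sigma_xg_x)_x\|_{T^\circ}\lesssim\sqrt{k(T)} .
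$$
Apply \eqref{eq:mom} to each coordinate, with $u+\log d$ in place of $u$. With probability at least $1-e^{-u}$, the error in each coordinate $x$ is at most $c\sigma_x\sqrt{(u+\log d)/n}$. Hence $T$ has $(ck(T)\log d,ck(T))$-estimators, and Theorem \ref{thm:reduction} applies.
\end{proof}

\subsection{Completing the proofs of Theorems \ref{thm:main} and \ref{thm:known}}

\begin{proof}[Proof of \eqref{eq:exp}]
For the lower bound, apply the first part of Theorem \ref{thm:main} to the largest power of $2$ that satisfies $c_1\log d\leq k$.

For the upper bound, recall that $d\leq e^{ck(T)}$. It is therefore enough to show that $N_p(T,\eps)\leq c(p)d\eps^{-p/(p-2)}$. If $p\leq4$, this follows from \eqref{eq:dim} and Theorem \ref{thm:reduction}. If $p>4$, we use the result of \cite{Men}. For a class of functions that spans a space of dimension at most $d$, the Rademacher average is at most $\sqrt{d/N}$ times the $L_2$ radius of the class. In \eqref{eq:men} we have $\|h\|_{L_2}^2\leq\eps$, and $\|\xi h\|_{L_2}^2\lesssim\eps^{(p-4)/(p-2)}$ by H\"older's inequality. Hence both $N_{\mathbb Q}$ and $N_{\mathbb M}$ are at most $cd\eps^{-p/(p-2)}$.
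\end{proof}

The last proof applies the chaining estimator of Bartl and Mendelson \cite{BM2} to a truncated target.

\begin{proof}[Proof of Theorem \ref{thm:known}, upper bound]
Let $0\in F$, fix an admissible design $\mu$, and put $w=w_\mu(F)$. By the majorizing measures theorem \cite{Tal}, there are sets $F_s\subset F$, with $F_0=\{0\}$ and $|F_s|\leq2^{2^s}$, and maps $\pi_s:F\to F_s$, such that
$$
\sup_{f\in F}\sum_{s\geq0}2^{s/2}\|f-\pi_sf\|_{L_2}\lesssim w .
$$
They are available to a learner who knows $\mu$. Let $K=(16/\eps)^{1/(p-2)}$, and let $s_1$ be the largest integer with $2^{s_1}\leq N$. For $1\leq s\leq s_1$ and $h\in F_s-F_{s-1}$, estimate $\E\psi_K(Y)h(X)$ by \eqref{eq:mom} with $u=2^{s+2}$. With probability at least $1-\sum_{s\geq1}(4e^{-4})^{2^s}\geq3/4$, each of the errors is at most $cK\|h\|_{L_2}\sqrt{2^s/N}$.

For $f\in F$, let $\hat\theta(f)$ be the sum of the estimates for $h=\pi_sf-\pi_{s-1}f$, $1\leq s\leq s_1$. Note that $\|f-\pi_{s_1}f\|_{L_2}\lesssim w/\sqrt N$. Together with \eqref{eq:trunc}, this shows that on the same event
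$$
\sup_{f\in F}|\hat\theta(f)-\E Yf(X)|\leq\frac\eps{16}+\frac{cKw}{\sqrt N}\leq\frac\eps8,
$$
provided that $N\geq cK^2(1+w^2)/\eps^2$. Return a function that minimizes $\|f\|_{L_2(\mu)}^2-2\hat\theta(f)$ over $F$ up to $\eps/2$. Its excess risk is at most $\eps$. For a body, $w^2\leq k(T)$, which completes the proof.
\end{proof}

\begin{Remark}
Several questions remain open. We do not know the best power of $d$ in Theorem \ref{thm:main}, or whether the logarithm in Theorem \ref{thm:known} can be removed. For $p>4$ the bounds in Theorem \ref{thm:classical} differ in the exponent of $\eps$. Finally, our hard designs satisfy no dimension-free norm equivalence, and the construction relies on that. It would be interesting to know whether, under an $L_4$--$L_2$ norm equivalence, a number of observations that is polynomial in $k(T)$ always suffices for a fixed accuracy.
\end{Remark}

\end{document}
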